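\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

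\title{The Price of Learning a Shared Representation\\ in Multitask MatrixRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning tasks that share a representation can be learned faster together than apart. For $P$ \textsf{MatrixRL} tasks of dimension $d$ with a common $r$-dimensional representation, Pacchiano, Nachum, Tripuraneni and Bartlett proved a regret bound of $\Ot(H^{3/2}(P\sqrt{rd}+d\sqrt{rP})\sqrt N)$ over $N$ episodes of horizon $H$. The regret per task in this bound grows with $d$ however many tasks there are. We show that whether it must do so depends on how initial states are generated. When they are chosen adaptively, the minimax regret is $\widetilde\Theta(H(P\sqrt{rd}+d\sqrt{rP})\sqrt N)$. The upper bound saves a factor $\sqrt H$. The lower bound also proves, for every rank at least two, a conjecture of Hu, Chen, Jin, Li and Wang on multitask linear bandits. When initial states are fixed, or drawn independently from unknown distributions, we obtain regret $\Ot(H(rP+\sqrt r(dP)^{3/4}+d\sqrt{rP})\sqrt N)$ plus a term of order $N^{1/3}$. For $P\ge d^3/r^2$ the leading term is as small as is possible with a known representation. Our upper bounds need no task diversity, feature coverage or feature regularity. As in the earlier work, the rates quoted here treat the dimension of the next-state features as a constant.
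\end{abstract}

\section{Introduction}

An agent that faces many related tasks can pool its experience to learn what they have in common. If the common part is a low-dimensional representation, one hopes that its cost is shared among the tasks. With enough of them, each task should then be as easy as if the representation had been given in advance.

Existing guarantees for general features fall short of this hope. \citet{pacchiano} study $P$ tasks in the \textsf{MatrixRL} model of \citet{yangwang} whose transition matrices share an $r$-dimensional column space in $\R^d$. Their main theorem bounds the total regret over $N$ episodes of horizon $H$ by
\begin{equation}\label{eq:old}
\Ot\Big(H^{3/2}\big(P\sqrt{rd}+d\sqrt{rP}\big)\sqrt N\Big)
\end{equation}
plus a lower order term, and they suggest that this is optimal. \citet{hu} obtain the same dependence on $P,d,r$ for linear bandits and linear value functions. Their lower bound has $rP$ in place of $P\sqrt{rd}$, and they conjecture that their bandit upper bound is the tight one. The difference matters most when $P\gg d$: it decides whether the regret per task ever stops depending on the ambient dimension.

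In this work we show that both outcomes occur. We first allow initial states to be chosen adaptively, which the analysis in \citep{pacchiano} permits. We remove a factor $\sqrt H$ from \eqref{eq:old} and prove a matching lower bound, in which the adversary keeps the data independent of the representation for any number of tasks (see Section~\ref{sec:adaptive}). We then turn to initial states that are fixed or independently drawn. Here we give an algorithm that replaces $P\sqrt{rd}$ by $rP+\sqrt r(dP)^{3/4}$, so that the leading regret per task falls to $\Ot(Hr\sqrt N)$ as $P$ grows (see Section~\ref{sec:stochastic}). Both upper bounds use a Hellinger analogue of the determinant lemma (see Section~\ref{sec:prelim}).

\section{Related Work}

The closest works are \citep{pacchiano} and \citep{hu}. We take the model from the former and the use of optimism for the sum of the task values from both. With returns scaled to $[0,H]$, the RL bound of \citep{hu} is $\Ot(H^2(P\sqrt{rd}+d\sqrt{rP})\sqrt N)$, and it does not depend on the dimension $d'$ of the next-state features. The $\sqrt N$ term of our Theorem~\ref{thm:stochastic} is no larger than this for any $d'$. The lower bound $\Omega((rP+d\sqrt{rP})\sqrt N)$ for bandits is due to \citet{yang21} and \citet{hu}.

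Rates comparable to those for a known representation have been proved for bandits under further assumptions. \citet{yang21,yang22} use ellipsoidal action sets and diverse tasks, and \citet{cella} place conditions on the distribution of the arms. \citet{duong24,duong26} remove task diversity for tasks that arrive one after another, but keep ellipsoidal action sets. The recent bound of \citet{lin} depends on the conditioning of the task matrix, and \citet{guo} study RL with low-rank rewards. \citet{jin} separates adaptive from oblivious action sets for a single linear bandit with finitely many arms. That construction also builds action sets from a posterior, but it concerns the dependence on the number of arms.

Several of our tools come from earlier work. Algorithm~\ref{alg:mle} is optimistic maximum likelihood \citep{liu}. \citet{wang} showed that this method has horizon-free regret on one task, in terms of a Hellinger eluder dimension. Lemma~\ref{lem:potential} provides the corresponding control for \textsf{MatrixRL}, in a form that lets tasks share one confidence budget. Its proof uses a truncated version of the Hellinger chain rule (see \citep{foster}) and a sequential version of the sensitivity bounds known for Huber losses \citep{musco,jambulapati}.

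In Section~\ref{sec:stochastic}, linearizing around a pilot estimate follows Le Cam's one-step method. Correlating two independent replicas is used for passive subspace estimation by \citet{kong} and \citet{niu}. Penalizing only the complement of an estimated subspace is from \citet{jun}. Gap-weighted designs appear in \citep{foster,zhu}, the induction over epochs follows \citep{simchi}, and turning random contexts into fixed arms indexed by parameters follows \citep{hanna}.

\section{Preliminaries}\label{sec:prelim}

The tasks have finite state and action spaces, horizon $H$, and known rewards in $[0,1]$ that may differ between tasks. We write $x=(s,a)$. Given known features $\phi(x)\in\R^d$ and $\psi(\tilde s)\in\R^{d'}$, let $\cM$ be the set of matrices $\M\in\R^{d\times d'}$ for which
\[
\Pr_\M(\tilde s\mid x)=\phi(x)^\top\M\,\psi(\tilde s)
\]
is a transition kernel. Task $p\in[P]$ evolves according to an unknown $\M_\star^{(p)}\in\cM$.

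\begin{assumption}[Shared structure \citep{pacchiano}]\label{ass:shared}
For a known $r\le d$, there is $\B_\star\in\R^{d\times r}$ with orthonormal columns such that $\M^{(p)}_\star=\B_\star\A^{(p)}_\star$ for all $p$.
\end{assumption}

Policies are deterministic and Markov, and the learner may select them at random. Let $V^\pi_{\M,h}$ and $V^*_{\M,h}$ be the value of $\pi$ and the optimal value at stage $h$ in model $\M$. Let $\pi_\M$ be a policy that is optimal for $\M$ at every state and stage. We omit $h$ when $h=1$, abbreviate the subscript $\M_\star^{(p)}$ to $\star$, and omit $p$ when the task is clear. In episode $n$ the learner sees the initial states $s_n^{(p)}$, picks policies $\pi_n^{(p)}$, and observes one trajectory per task, with state-action pairs $x^{(p)}_{n,h}$. The shared regret is
\[
R_P(NH)=\sum_{n=1}^N\sum_{p=1}^P\Big(V^*_\star(s^{(p)}_n)-V_\star^{\pi_n^{(p)}}(s^{(p)}_n)\Big).
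\]
Initial states are \emph{adaptive} if they may depend arbitrarily on the past. They are \emph{stochastic} if each $s_n^{(p)}$ is a fresh independent draw from an unknown distribution $\mu_p$. This includes a fixed initial state. The notation $\Ot$ hides absolute constants and polylogarithmic factors in the problem sizes and $1/\delta$.

No norm bounds are needed, because we are free to choose coordinates. We may assume the features span $\R^d$ and $\R^{d'}$, since otherwise we can lower the dimensions. Take as a basis $d$ vectors $\phi(x_i)$ of largest absolute determinant. Then $\phi(x_i)=e_i$ and, by Cramer's rule, $\|\phi(x)\|_\infty\le1$. By Auerbach's lemma we can arrange that the coordinate functions of $\psi$ satisfy $\|\psi_j\|_1=1$ and $\|c\|_\infty\le\|\sum_jc_j\psi_j\|_1$ for all $c$. These changes preserve Assumption~\ref{ass:shared}. Row $i$ of any $\M\in\cM$ now lists the coefficients of the distribution $\Pr_\M(\cdot\mid x_i)$. Writing $\|\cdot\|_{\max}$ for the largest absolute entry, we get, for $\M\in\cM$ and any matrix $\Delta$,
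\begin{equation}\label{eq:norm}
\|\M\|_{\max}\le1,\qquad|\phi(x)^\top\Delta\psi(\tilde s)|\le d\|\Delta\|_{\max}\|\psi(\tilde s)\|_1,\qquad\sum_{\tilde s}\|\psi(\tilde s)\|_1=d'.
\end{equation}

We measure errors in the Hellinger metric, $\hel^2(\nu,\nu')=\sum_y(\sqrt{\nu(y)}-\sqrt{\nu'(y)})^2$. Let $\hel_x(\M,\M')$ be the distance between the two next-state laws at $x$. Let $\hel_{\pi,s}(\M,\M')$ be the distance between the two laws of the trajectory $(x_1,\dots,x_H,s_{H+1})$ when $\pi$ is run from $s$. Since returns lie in $[0,H]$,
\begin{equation}\label{eq:value}
|V^\pi_\M(s)-V^\pi_{\M'}(s)|\le H\hel_{\pi,s}(\M,\M').
\end{equation}
The error of $\M$ on the past data of task $p$ is
\[
e_n^{(p)}(\M)=\sum_{i<n}\sum_{h\le H}\hel^2_{x^{(p)}_{i,h}}(\M,\M^{(p)}_\star).
\]

Let $\mathcal Q\subseteq\cM^P$ be a compact class that contains the true tuple $\vec\M_\star$. Let $\mathcal N\subseteq\mathcal Q$ be a net of radius $1/(dd'NHP)$ in $\|\cdot\|_{\max}$, and put $\beta=1+\log(2|\mathcal N|/\delta)$. With $\ell_n$ the log-likelihood of all transitions before episode $n$, define
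\begin{equation}\label{eq:conf}
\cC_0=\mathcal Q,\qquad\cC_n=\Big\{\vec\M\in\cC_{n-1}:\ \ell_n(\vec\M)\ge\max_{\mathcal Q}\ell_n-\beta\Big\}.
\end{equation}
These sets satisfy the usual maximum likelihood guarantee.

\begin{lemma}\label{lem:conf}
For any learner, with probability at least $1-\delta$, for all $n\le N$ we have $\vec\M_\star\in\cC_n$ and $\sum_pe_n^{(p)}(\M^{(p)})\le6\beta$ for every $\vec\M\in\cC_n$.
\end{lemma}

The next lemma takes the place of the determinant lemma. It compares the error on a whole new trajectory with the error on past transitions, and it depends on $H$ only through logarithms.

\begin{lemma}[Hellinger potential]\label{lem:potential}
Define
\[
w_n^{(p)}=\sup_{\M\in\cM}\frac{\hel^2_{\pi_n^{(p)},s_n^{(p)}}(\M,\M^{(p)}_\star)}{1+e_n^{(p)}(\M)}.
\]
For any learner, with probability at least $1-\delta$, $\sum_{n\le N}w^{(p)}_n=\Ot(dd')$ for all $p$.
\end{lemma}

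Both lemmas hold for adaptive initial states. They are proved in Appendix~\ref{app:prelim}.

\section{Shared Structure with Adaptive Initial States}\label{sec:adaptive}

The results of this section and the next fit together as follows.

\begin{theorem}[Informal]
Let $d'\ge2$ be constant and $N$ large. Up to logarithmic factors, the optimal shared regret divided by $H\sqrt N$ equals $P\sqrt{rd}+d\sqrt{rP}$ for adaptive initial states. For stochastic initial states it is at least $rP+d\sqrt{rP}$ and at most $rP+\sqrt r(dP)^{3/4}+d\sqrt{rP}$.
\end{theorem}

We begin with the adaptive upper bound. Let $\mathcal Q$ consist of all tuples in $\cM^P$ that satisfy Assumption~\ref{ass:shared}. By \eqref{eq:norm}, the entries of $\B$ lie in $[-1,1]$ and those of $\A^{(p)}=\B^\top\M^{(p)}$ lie in $[-\sqrt d,\sqrt d]$. Divide this box into cubes of side $\kappa/(2r\sqrt d)$ and keep one member of $\mathcal Q$ from each occupied cube. This gives a $\kappa$-net, so $\beta=\Ot(dr+rd'P)$.

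\begin{algorithm}[h]
\caption{\textsf{Shared-MLE}}\label{alg:mle}
\textbf{For} episode $n=1,\dots,N$:
\begin{enumerate}\itemsep0pt
\item Observe the initial states and form $\cC_n$ by \eqref{eq:conf}. If it is empty, act arbitrarily.
\item Choose $(\M_n^{(p)})_{p\in[P]}\in\cC_n$ to maximize $\sum_pV^*_{\M^{(p)}}(s_n^{(p)})$.
\item In each task $p$, run $\pi_{\M_n^{(p)}}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass:shared} and with adaptive initial states, \textsf{Shared-MLE} satisfies
\[
R_P(NH)=\Ot\Big(H\sqrt{NPdd'\,(dr+rd'P)}\Big)
\]
with probability at least $1-2\delta$.
\end{theorem}

\begin{proof}
Work on the events of Lemmas~\ref{lem:conf} and~\ref{lem:potential}. Since $\vec\M_\star\in\cC_n$, the sum of the optimistic values is at least the sum of the optimal values. By \eqref{eq:value} and Cauchy--Schwarz, the regret in episode $n$ is therefore at most
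\[
H\sum_p\sqrt{w_n^{(p)}\big(1+e_n^{(p)}(\M_n^{(p)})\big)}\le H\sqrt{(P+6\beta)\textstyle\sum_pw_n^{(p)}}.
\]
Summing over $n$ and applying Cauchy--Schwarz again gives $H\sqrt{N(P+6\beta)P\cdot\Ot(dd')}$.
\end{proof}

This improves the main theorem of \citep{pacchiano} by a factor $\sqrt H$. It also removes that theorem's additive term and its boundedness and feature regularity assumptions. We now show that the dependence on $H,N,P,d,r$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $P\ge1$ and $N\ge rd$.
\begin{enumerate}
\item Let $3\le r<d$ and $H\ge2$. For every learner there are tasks satisfying Assumption~\ref{ass:shared} with $d'=2$, and adaptive initial states, for which $\E R_P(NH)\ge HP\sqrt{rdN}/192$.
\item Let $2\le r\le d$. Consider $P$ linear bandits played concurrently for $N$ rounds, with parameters in a common $r$-dimensional subspace of $\R^d$, parameters and arms of norm at most one, $1$-subgaussian noise, and adaptively chosen action sets. Every learner has expected regret at least $P\sqrt{rdN}/23$ on some instance.
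\end{enumerate}
\end{theorem}

The second part is the lower bound conjectured by \citet{hu}. The proof, in Appendix~\ref{app:lower}, splits the coordinates into about $d/r$ blocks. One hidden block carries the signal in all tasks. Ordinarily a large number of tasks would reveal this block quickly. The adversary prevents this by shifting the actions of each block by the posterior mean that the task parameter would have if that block were the hidden one. Under the prior, every observation is then a fair coin whichever block is hidden. Each task thus spends an expected fraction of about $r/d$ of its episodes in the right block, regardless of $P$.

The remaining term follows by carrying the bandit constructions of \citep{yang21,hu} over to our model. We include the proof in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:fixed}
Let $3\le r<d$, $P\ge r$, $H\ge2$ and $N\ge d^2$. For every learner there are tasks satisfying Assumption~\ref{ass:shared}, with $d'=2$ and a fixed initial state, for which $\E R_P(NH)=\Omega(H(rP+d\sqrt{rP})\sqrt N)$. The bound $\Omega(HrP\sqrt N)$ holds even if $\B_\star$ is known.
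\end{proposition}

\begin{corollary}
In the range of Proposition~\ref{prop:fixed} and for constant $d'\ge2$, the minimax expected regret with adaptive initial states is $\widetilde\Theta\big(H(P\sqrt{rd}+d\sqrt{rP})\sqrt N\big)$.
\end{corollary}

\section{Shared Structure with Stochastic Initial States}\label{sec:stochastic}

With stochastic initial states the learner can repeat an experiment. We use this to estimate the representation more accurately than a joint confidence set does. The algorithm first reduces each task to an almost linear bandit whose arms are policies. It then solves these bandits together.

The reduction treats each task separately, so we drop $p$. Put $n_0=\lceil dd'(HN)^{2/3}\rceil$. For the first $n_0$ episodes, form the sets \eqref{eq:conf} from this task's data alone, with $\mathcal Q=\cM$ and hence $\beta=\Ot(dd')$. Let $\Pi_n$ contain every policy that follows $\pi_\M$ before some stage $h\in[H]$ and $\pi_{\M'}$ from stage $h$ on, where $\M,\M'\in\cC_n$. Define
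\begin{equation}\label{eq:width}
\zeta_n(s)=\max\big\{\hel_{\pi,s}(\M,\M'):\ \pi\in\Pi_n,\ \M,\M'\in\cC_n\big\}.
\end{equation}
In episode $n$, play a policy that attains $\zeta_n(s_n)$. If $\cC_n$ is empty, set $\zeta_n=0$ and act arbitrarily from then on. Write $\zeta=\zeta_{n_0}$.

\begin{lemma}\label{lem:pilot}
With probability at least $1-3\delta$, we have $\M_\star\in\cC_{n_0}$, $\E_{s\sim\mu}\zeta(s)^2=\Ot((dd')^2/n_0)$, and the regret of these $n_0$ episodes is $\Ot(Hdd'\sqrt{n_0})$. On this event, for all $\M,\M'\in\cC_{n_0}$ and all $s$,
\begin{equation}\label{eq:close}
|V^{\pi_\M}_\star(s)-V^*_{\M'}(s)|\le2H\zeta(s).
\end{equation}
\end{lemma}

Fix any $\Mh\in\cC_{n_0}$. Let $\Vh_h=V^*_{\Mh,h}$ and $u_h=\sum_{\tilde s}\psi(\tilde s)\Vh_{h+1}(\tilde s)$, and let $\widehat\E^\pi_s$ denote expectation in the model $\Mh$. We approximate the value of $\pi$ by a known affine function of the model,
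\[
\Lambda_\pi(s;\M)=V^\pi_{\Mh}(s)+\sum_{h=1}^H\widehat\E^\pi_s[\phi(x_h)]^\top(\M-\Mh)\,u_h.
\]
For policies that may still be optimal, the error is of second order.

\begin{lemma}[Linearization]\label{lem:linear}
If $\M_\star,\M\in\cC_{n_0}$ and $\pi=\pi_\M$, then $|V^\pi_\star(s)-\Lambda_\pi(s;\M_\star)|\le14H^2\zeta(s)^2$ for all $s$.
\end{lemma}

Let $m=\min\{H,d'\}$, and choose $\mathbf O\in\R^{d'\times m}$ with orthonormal columns whose span contains $u_1,\dots,u_H$. Then $\Lambda_\pi$ depends on $\M$ only through $\M\mathbf O$. Let $\hat\mu$ be the empirical distribution of $n_0$ further initial states. Define $o(\pi)\in\R$ and $z(\pi)\in\R^{d\times m}$ by requiring, for all $\M\in\R^{d\times d'}$,
\begin{equation}\label{eq:features}
o(\pi)+\langle z(\pi),\M\mathbf O\rangle=\frac12+\frac1{2H}\E_{s\sim\hat\mu}\big[\Lambda_\pi(s;\M)-\Vh_1(s)\big].
\end{equation}
The columns of $\M_\star\mathbf O$ lie in the range of $\B_\star$ in every task. This leads to the following problem.

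\paragraph{The shared bandit problem.}
Task $p$ has finitely many arms $\pi$, with known offsets $o_p(\pi)$ and known features $z_p(\pi)\in\R^D$. In each round one arm is pulled per task. A pull returns a fresh independent reward in $[0,1]$ with mean $v_p(\pi)$. The learner is given $\xi\ge0$ and a finite family $\mathcal L$ of subspaces of dimension at most $k$, where $1\le k\le D$. For some unknown $L_\circ\in\mathcal L$ and $\theta_1,\dots,\theta_P\in L_\circ$,
\[
|v_p(\pi)-o_p(\pi)-z_p(\pi)^\top\theta_p|\le\xi\qquad\text{for all }p,\pi.
\]

\begin{proposition}\label{prop:bandit}
Let $c=1+\log|\mathcal L|$ and $\Gamma=Pk^2+D(c+\sqrt{cPk})$. There is an algorithm whose regret against the best arms, summed over tasks and $N$ rounds, is $\Ot(\sqrt{NP\Gamma}+NP\sqrt D\,\xi+PD^2)$ with probability at least $1-\delta$.
\end{proposition}

A joint confidence set would give $D(c+Pk)$ in place of $\Gamma$. It charges the $Pk$ task-specific parameters at the price $D$ of exploring the whole space. Our algorithm instead runs the same design twice and picks the subspace on which the two sets of observations correlate most. The noise contributes $\sqrt{cPk}$ to this comparison rather than $Pk$. A third batch then estimates the task-specific parameters with a design of effective dimension $2k$.

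Set $\kappa=1/(dd'n_0)$, and let $\mathcal B$ be a grid of mesh $\kappa/(r\sqrt d)$ in $[-1,1]^{d\times r}$. Algorithm~\ref{alg:replica} puts the steps together. It stops after $N$ episodes in total.

\begin{algorithm}[h]
\caption{\textsf{Replica-MatrixRL}}\label{alg:replica}
\begin{enumerate}\itemsep0pt
\item In each task, play the maximizer of \eqref{eq:width} for $n_0$ episodes. Fix $\Mh\in\cC_{n_0}$. Take as arms the policies $\pi_\M$ for $\M$ in a smallest $\kappa$-net of $\cC_{n_0}$ contained in $\cC_{n_0}$.
\item In each task, play $\pi_{\Mh}$ for $n_0$ episodes. Form $\hat\mu$ and compute $o,z$ by \eqref{eq:features}.
\item Run the algorithm of Proposition~\ref{prop:bandit} with $\mathcal L=\{\B\,\R^{r\times m}:\B\in\mathcal B\}$ and $\xi$ from \eqref{eq:xi}. To pull $\pi$, run it for one episode and report $\frac12+\frac1{2H}(\text{return}-\Vh_1(s))$, where $s$ is the initial state.
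\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:stochastic}
Let $m=\min\{H,d'\}$. Under Assumption~\ref{ass:shared} and with stochastic initial states, \textsf{Replica-MatrixRL} satisfies
\[
R_P(NH)=\Ot\Big(H\big(mrP+\sqrt r\,(mdP)^{3/4}+d\sqrt{mrP}\big)\sqrt N+HP(dd')^{3/2}(HN)^{1/3}\Big)
\]
with probability at least $1-\delta$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:stochastic}. The last term is dominated by the first once $N\ge H^2(dd')^9$, a threshold that does not depend on $P$.

\begin{corollary}
Let $d'\ge2$ be constant and $N\ge H^2d^9$. With stochastic initial states and probability at least $1-\delta$,
\[
R_P(NH)=\Ot\Big(H\big(rP+\sqrt r(dP)^{3/4}+d\sqrt{rP}\big)\sqrt N\Big).
\]
In the range of Proposition~\ref{prop:fixed}, and up to logarithmic factors, this is minimax optimal if $P\le d$ or $P\ge d^3/r^2$, and it is always within a factor $(d/r)^{1/4}$ of optimal.
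\end{corollary}

\begin{proof}
The middle term is at most $d\sqrt{rP}$ if $P\le d$ and at most $rP$ if $P\ge d^3/r^2$. In general it equals $(d/r)^{1/4}$ times the geometric mean of these two terms.
\end{proof}

For $P\ge d$ this improves \eqref{eq:old} by a factor of order $\sqrt H\min\{(P/d)^{1/4},\sqrt{d/r}\}$. By Theorem~\ref{thm:lower}, the gain beyond $\sqrt H$ is impossible without some restriction on the initial states.

\paragraph{Limitations.}
Our results are statistical. Both algorithms search over nonconvex or exponentially large sets, and we have no counterpart to the oracle-based implementation in \citep{pacchiano}. The threshold on $N$ above is large, and for small $N$ Theorem~\ref{thm:adaptive} is the better guarantee. We do not claim that the dependence on $d'$ is optimal.

\section{Conclusion}

With adaptive initial states and constant $d'$, multitask \textsf{MatrixRL} has minimax regret $\widetilde\Theta(H(P\sqrt{rd}+d\sqrt{rP})\sqrt N)$, and no number of tasks removes $d$ from the regret per task. With stochastic initial states, enough tasks bring the leading regret per task down to $\widetilde\Theta(Hr\sqrt N)$, the rate for a known representation. We leave open whether the term $\sqrt r(dP)^{3/4}$ is needed for $d<P<d^3/r^2$, and which rate holds for an arbitrary sequence of initial states fixed in advance.

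\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:conf}}

Let $T=NHP$ and $\kappa=1/(dd'T)$. List the transitions $(p_t,x_t,\tilde s_t)$ by episode, then task, then stage. Let $\nu_t$ be the true conditional law of $\tilde s_t$. For a net point $\vec\M_\circ\in\mathcal N$ put
\[
\nu_t'=\Pr_{\M_\circ^{(p_t)}}(\cdot\mid x_t)+d\kappa\|\psi(\cdot)\|_1.
\]
By \eqref{eq:norm}, $\nu'_t$ has mass $1+1/T$ and dominates the kernel of every tuple within distance $\kappa$ of $\vec\M_\circ$. Also $\sum_{\tilde s}\sqrt{\nu_t\nu_t'}=1+\frac1{2T}-\frac12\hel^2(\nu_t,\nu_t')$. Hence
\[
\prod_t\frac{\nu_t'(\tilde s_t)}{\nu_t(\tilde s_t)}e^{-1/T}\qquad\text{and}\qquad\prod_t\sqrt{\frac{\nu_t'(\tilde s_t)}{\nu_t(\tilde s_t)}}\exp\Big(\frac{\hel^2(\nu_t,\nu'_t)}2-\frac1{2T}\Big)
\]
are nonnegative supermartingales. By Ville's inequality, with probability at least $1-\delta$ none of these $2|\mathcal N|$ processes ever exceeds $e^{\beta-1}$. Let $\Upsilon=\sum_t\log(\nu_t'(\tilde s_t)/\nu_t(\tilde s_t))$, where sums run over the episodes before $n$. On this event,
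\[
\Upsilon\le\beta,\qquad\sum_t\hel^2(\nu_t,\nu_t')\le2\beta-1-\Upsilon.
\]
Any $\vec\M\in\mathcal Q$ satisfies $\ell_n(\vec\M)-\ell_n(\vec\M_\star)\le\Upsilon\le\beta$, with $\Upsilon$ taken at its net point. So the true tuple is never removed. If $\vec\M\in\cC_n$, the same inequality gives $\Upsilon\ge-\beta$. The squared Hellinger distance between $\nu_t'$ and the kernel of $\vec\M$ is at most their $\ell_1$ distance, which is $1/T$. The triangle inequality now gives $\sum_pe_n^{(p)}(\M^{(p)})\le2(3\beta-1)+2=6\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

We need a chain rule and a deterministic potential inequality.

\begin{lemma}\label{lem:chain}
Let $\alpha=\E\min\{1,\sum_h\hel^2_{x_h}(\M,\M_\star)\}$, where the trajectory is generated by $\pi$ from $s$ in the model $\M_\star$. Then $\hel^2_{\pi,s}(\M,\M_\star)\le15\alpha$.
\end{lemma}

\begin{proof}
Let $\Pr$ and $\mathbb Q$ be the trajectory laws under $\M_\star$ and $\M$, and write $\gamma_h=\hel^2_{x_h}(\M,\M_\star)$. Set $Y_0=1$. Call stage $h$ \emph{live} if $Y_{h-1}\le2$ and $\sum_{i\le h}\gamma_i\le1$. At a live stage set
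\[
Y_h=Y_{h-1}\sqrt{\Pr_\M(s_{h+1}\mid x_h)/\Pr_{\M_\star}(s_{h+1}\mid x_h)},
\]
with $Y_h=\infty$ if the denominator vanishes. At other stages set $Y_h=Y_{h-1}$. Whether a stage is live is determined before its transition, and the live stages form an initial segment. Let $\mathbb Q'$ be the law that uses $\M$ at live stages and $\M_\star$ afterwards. Under $\Pr$, a live stage multiplies the conditional mean of $Y$ by $1-\gamma_h/2$. Thus
\[
\hel^2(\Pr,\mathbb Q')=2(1-\E Y_H)=\E\sum_{h\text{ live}}Y_{h-1}\gamma_h\le2\alpha.
\]
Let $E$ be the event that some stage is not live. On $E$, either $\sum_h\gamma_h>1$ or $Y_H>2$. Since $\E(Y_H-1)^2\le\hel^2(\Pr,\mathbb Q')$, we get $\Pr(E)\le3\alpha$. The laws $\mathbb Q$ and $\mathbb Q'$ agree outside $E$, so
\[
\mathbb Q(E)=\mathbb Q'(E)\le2\Pr(E)+2\hel^2(\Pr,\mathbb Q')\le10\alpha.
\]
Finally, $\hel^2(\Pr,\mathbb Q)\le\hel^2(\Pr,\mathbb Q')+\Pr(E)+\mathbb Q(E)\le15\alpha$.
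\end{proof}

For $b\ge0$ define $\rho_b(t)=t^2/(b+|t|)$, with $\rho_0(0)=0$.

\begin{lemma}\label{lem:volume}
Let each of $f_1,\dots,f_N$ be a finite sum of functions on $\R^D$ of the form $u\mapsto\rho_b(a^\top u)$. Put $F_n=\sum_{i<n}f_i$. If $F_{N+1}\le W$ on a set $\mathcal D$, where $W\ge2$, then
\[
\sum_{n=1}^N\sup_{\Delta\in\mathcal D}\min\Big\{1,\frac{f_n(\Delta)}{1+F_n(\Delta)}\Big\}=O(D\log^2W).
\]
\end{lemma}

\begin{proof}
The map $y\mapsto\rho_b(\sqrt y)$ is concave and vanishes at zero, so it is subadditive. Hence $\rho_b(t+t')+\rho_b(t-t')\le2\rho_b(\sqrt{t^2+t'^2})\le2\rho_b(t)+2\rho_b(t')$. Every nonnegative combination $f$ of the $f_n$ is therefore even and satisfies
\begin{equation}\label{eq:parallelogram}
f(u+v)+f(u-v)\le2f(u)+2f(v).
\end{equation}
Directly from the definition, $f(\gamma u)\ge\gamma f(u)$ for $\gamma\ge1$.

We may assume that the vectors $a$ span $\R^D$, by passing to their span. Put $G_n=F_n+F_{N+1}/W$ and $Z_n(t)=\int e^{-G_n(u)/t}du$. These integrals are finite and nonincreasing in $n$. Since $G_{N+1}(u)=(W+1)G_1(u)\le G_1((W+1)u)$, a change of variables gives
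\begin{equation}\label{eq:telescope}
\sum_{n=1}^N\log\frac{Z_n(t)}{Z_{n+1}(t)}\le D\log(W+1)\qquad\text{for every }t>0.
\end{equation}

Fix $n$ and $\Delta\in\mathcal D$. Let $t$ be the power of two with $8\le t/(1+F_n(\Delta))<16$, and let $X$ have density $e^{-G_n/t}/Z_n(t)$. By the symmetry of $X$ and \eqref{eq:parallelogram}, the KL divergence between the laws of $X$ and $X+\Delta$ is
\[
\frac1t\E\Big[\frac{G_n(X-\Delta)+G_n(X+\Delta)}2-G_n(X)\Big]\le\frac{G_n(\Delta)}t\le\frac18.
\]
By Pinsker's inequality their total variation distance is at most $1/4$. By \eqref{eq:parallelogram}, at least one of $X$ and $X+\Delta$ lies in $\{u:f_n(u)\ge f_n(\Delta)/4\}$. So $X$ lies in this set with probability at least $3/8$, and
\[
\log\frac{Z_n(t)}{Z_{n+1}(t)}\ge1-\E e^{-f_n(X)/t}\ge\frac38\Big(1-\exp\Big(-\frac{f_n(\Delta)}{64(1+F_n(\Delta))}\Big)\Big).
\]
Thus the $n$th term of the sum in the lemma is at most a constant times $\sum_t\log(Z_n(t)/Z_{n+1}(t))$, where $t$ ranges over the $O(\log W)$ powers of two in $[8,16(W+1)]$. Apply \eqref{eq:telescope} to each $t$.
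\end{proof}

To prove Lemma~\ref{lem:potential}, fix a task. For $a,b\ge0$, the quantity $(\sqrt a+\sqrt b)^2$ is between one and four times $\max\{a,b\}$, and $b+|a-b|$ is between one and two times $\max\{a,b\}$. Therefore
\[
\tfrac14\rho_b(a-b)\le(\sqrt a-\sqrt b)^2\le2\rho_b(a-b).
\]
Apply Lemma~\ref{lem:volume} with $D=dd'$, $\mathcal D=\cM-\M_\star$, $W=2NH$ and
\[
f_n(\Delta)=\sum_{h,\tilde s}\rho_{\Pr_{\M_\star}(\tilde s\mid x_{n,h})}\big(\phi(x_{n,h})^\top\Delta\psi(\tilde s)\big).
\]
It shows that on every sample path the variables
\[
U_n=\sup_{\M\in\cM}\frac{\min\{1,\sum_h\hel^2_{x_{n,h}}(\M,\M_\star)\}}{1+e_n(\M)}\in[0,1]
\]
sum to $\Ot(dd')$. Let $\E_n$ condition on everything up to the choice of policies in episode $n$. This fixes the denominator, so Lemma~\ref{lem:chain} gives $w_n\le15\E_nU_n$. Lemma~\ref{lem:mart} and a union bound over tasks finish the proof. \qed

\section{Proofs from Section~\ref{sec:adaptive}}\label{app:lower}

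Both lower bounds use bandits with outcomes $y\in\{\pm1\}$ of mean $z^\top\theta_p$, where $\|z\|_2,\|\theta_p\|_2\le1$. We first embed these in \textsf{MatrixRL}. The states are a finite set of initial states with reward zero, together with two absorbing states $s_+$ and $s_-$ with rewards one and zero. Given arm features $z(s,a)\in\R^{d-2}$, padded with zeros if necessary, set
\[
\phi(s,a)=(1,0,z(s,a)),\qquad\phi(s_\pm,a)=(1,\pm1,0),\qquad\psi(s_+)=e_1,\qquad\psi(s_-)=e_2,
\]
and $\psi=0$ on initial states. Let the columns of $\M_\star^{(p)}$ be $\frac12(1,1,\theta_p)$ and $\frac12(1,-1,-\theta_p)$. The first transition leads to $s_y$, and later ones carry no information. The shared regret is $(H-1)/2$ times the bandit regret. If the $\theta_p$ lie in an affine space of dimension $r-2$, Assumption~\ref{ass:shared} holds. These instances also satisfy the boundedness and regularity assumptions of \citep{pacchiano} with absolute constants.

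We will use the fact that two laws on $\{\pm1\}$ with means $a,b\in[-\frac12,\frac12]$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\chi^2=\frac{(a-b)^2}{1-b^2}\le\frac43(a-b)^2.
\end{equation}
We bound the regret under a prior, so it suffices to consider deterministic learners.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q,K$ be positive integers with $q^2K\le N$. Put $\epsilon=\frac14\sqrt{K/N}$, so that $\epsilon q\le\frac14$. Draw $J\in[K]$ and $\sigma_1,\dots,\sigma_P\in\{\pm1\}^q$ independently and uniformly. An initial state is a tuple $s=(\bar\sigma_1,\dots,\bar\sigma_K)$ of points in $[-1,1]^q$. An action is a pair $(j,u)\in[K]\times\{\pm1\}^q$, and we call $j$ its block. In $\R^{K(q+1)}$ define
\[
z(s,(j,u))=\frac1{\sqrt2}\,e_j\otimes\Big(\frac u{\sqrt q},-\frac{u^\top\bar\sigma_j}q\Big),\qquad\theta_p=\sqrt2\,\epsilon\,e_J\otimes(\sqrt q\,\sigma_p,\,q).
\]
Then $\|z\|_2\le1$, $\|\theta_p\|_2=2\epsilon q\le\frac12$, and
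\[
z^\top\theta_p=\mathbf 1\{j=J\}\,\epsilon\,u^\top(\sigma_p-\bar\sigma_j)\in[-\tfrac12,\tfrac12].
\]
The $\theta_p$ lie in an affine space of dimension $q$ and in a linear space of dimension $q+1$.

\paragraph{The adversary.}
For each task $p$ and block $j$, the adversary keeps a distribution $\nu_{p,j}$ on $\{\pm1\}^q$, initially uniform. Let $\bar\sigma_{p,j}$ be its mean. Task $p$ is started in the state $(\bar\sigma_{p,1},\dots,\bar\sigma_{p,K})$. After task $p$ plays $(j,u)$ and observes $y$, the adversary updates
\begin{equation}\label{eq:update}
\nu_{p,j}(\sigma)\leftarrow\nu_{p,j}(\sigma)\big(1+y\epsilon u^\top(\sigma-\bar\sigma_{p,j})\big)
\end{equation}
and leaves the other blocks unchanged. The multiplier is positive and has mean one under $\nu_{p,j}$, so the result is again a probability distribution. This rule uses only the observed history. Finitely many tuples can arise in $N$ episodes, and we take these as the set of initial states.

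\paragraph{The data are independent of $J$.}
An array $\mathbf y\in\{\pm1\}^{N\times P}$ of outcomes determines all states, all actions, and the final distributions $\nu^{\mathbf y}_{p,j}$. Given $J=j$ and the signs, an outcome outside block $j$ has conditional probability $\frac12$. An outcome in block $j$ has conditional probability $\frac12$ times the multiplier in \eqref{eq:update} at $\sigma=\sigma_p$. Multiplying these together with the prior gives
\[
\Pr(J=j,\sigma_1,\dots,\sigma_P,\mathbf y)=\frac{2^{-NP}}K\prod_{p=1}^P\nu^{\mathbf y}_{p,j}(\sigma_p).
\]
Summing over the signs shows that $\mathbf y$ is uniform and independent of $J$. This has two consequences. First, the learner's expected bandit reward is zero. Second, the number $T_p$ of episodes in which task $p$ plays block $J$ satisfies $\E T_p=N/K$.

\paragraph{The best action has a large mean.}
Fix an episode, a task $p$ and a coordinate $i$. Compare the laws of $\mathbf y$ under two instances that differ only in the sign $\sigma_p(i)$. Given the same history, their conditional means differ only when task $p$ plays block $J$, and then by $2\epsilon$. By \eqref{eq:kl} and the chain rule, the KL divergence averaged over the prior is at most $\frac{16}3\epsilon^2\E T_p=\frac13$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{1/6}<\frac12$.

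The current value of $\bar\sigma_{p,J}(i)$ is a function of $(J,\mathbf y)$ with values in $[-1,1]$. The quantity $\E[\sigma_p(i)\bar\sigma_{p,J}(i)]$ is half the average difference of its expectations under the two signs, so it is at most $\frac12$. Hence the action $(J,\sigma_p)$ has expected reward
\[
\epsilon\sum_{i=1}^q\big(1-\E[\sigma_p(i)\bar\sigma_{p,J}(i)]\big)\ge\frac{\epsilon q}2.
\]
The expected bandit regret is therefore at least $NP\epsilon q/2=Pq\sqrt{KN}/8$.

For the first part take $q=r-2\ge r/3$ and $K=\lfloor(d-2)/(r-1)\rfloor\ge d/(4r)$, and multiply by $(H-1)/2\ge H/4$. For the second take $q=r-1\ge r/2$ and $K=\lfloor d/r\rfloor\ge d/(2r)$. The noise is $1$-subgaussian by Hoeffding's lemma. In both cases $q^2K\le rd\le N$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

Split the tasks into $G\le P$ groups of size at most $2P/G$. Give each group an independent uniform $\sigma\in\{\pm1\}^q$, where $q\le d-2$, and put $\epsilon=\frac14\sqrt{G/(2NP)}$. The actions are $u\in\{\pm1\}^q$, with $z=u/\sqrt q$. Each task in the group has $\theta_p=\epsilon\sqrt q\,\sigma$. As $N\ge d^2$, we have $\epsilon q\le\frac14$.

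By \eqref{eq:kl}, flipping one sign of one group gives a KL divergence of at most $\frac{16}3\epsilon^2\cdot2NP/G=\frac13$. As above, every action $u$ played in that group satisfies $\E[\sigma(i)u(i)]\le\frac12$. Its regret is $\epsilon\sum_i(1-\sigma(i)u(i))$. So the expected bandit regret is at least $NP\epsilon q/2=\Omega(q\sqrt{GPN})$.

The $\theta_p$ lie in an affine space of dimension at most $\min\{q,G-1\}$. The choices $(q,G)=(r-2,P)$ and $(q,G)=(d-2,r-1)$ give the two terms. For the first choice, the range of $\B_\star$ can be taken to be the first $r$ coordinates. \qed

\section{Proofs from Section~\ref{sec:stochastic}}\label{app:stochastic}

\subsection{Proof of Lemma~\ref{lem:pilot}}

Apply Lemmas~\ref{lem:conf} and~\ref{lem:potential} to one task and $n_0$ episodes. By the triangle inequality through $\M_\star$, we have $\zeta_n(s_n)^2\le4(1+6\beta)w_n$. Hence $\sum_n\zeta_n(s_n)^2=\Ot((dd')^2)$. The function $\zeta_n^2\le2$ is determined before $s_n$ is drawn, and it is nonincreasing in $n$ because the sets $\cC_n$ are nested. By Lemma~\ref{lem:mart},
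\[
n_0\,\E_\mu\zeta^2\le\sum_{n\le n_0}\E_\mu\zeta_n^2=\Ot((dd')^2).
\]

Now fix $n$ and $s$, evaluate all values at $s$, and put $\tau=H\zeta_n(s)$. For $\M,\M'\in\cC_n$, \eqref{eq:value} gives $V^*_\M\le V^{\pi_\M}_{\M'}+\tau\le V^*_{\M'}+\tau$. So $|V^*_\M-V^*_{\M'}|\le\tau$. Together with $|V_\star^{\pi_\M}-V^*_\M|\le\tau$, this proves \eqref{eq:close}. If $\pi\in\Pi_n$ switches from $\pi_\M$ to $\pi_{\M'}$, then it is at least as good as $\pi_\M$ in the model $\M'$. Thus
\[
V_\star^\pi\ge V^\pi_{\M'}-\tau\ge V^{\pi_\M}_{\M'}-\tau\ge V^*_\M-2\tau\ge V^*_\star-3\tau.
\]
The regret is at most $3H\sum_n\zeta_n(s_n)=\Ot(Hdd'\sqrt{n_0})$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Fix $s$ and write $\zeta=\zeta(s)$. Let $\E$ and $\widehat\E$ denote expectations when $\pi$ is run from $s$ in $\M_\star$ and in $\Mh$, and let $\|g\|=(\widehat\E g^2)^{1/2}$. Let $\widehat Q_h$ be the optimal $Q$ function of $\Mh$. Define the random variables
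\[
f_h=\phi(x_h)^\top(\M_\star-\Mh)u_h,\qquad\gap_h=\Vh_h(s_h)-\widehat Q_h(x_h).
\]
Both are bounded by $H$ in absolute value. Telescoping $\Vh_h(s_h)$ along the trajectory gives
\[
V^\pi_\star(s)-\Vh_1(s)=\E\sum_h(f_h-\gap_h),\qquad V^\pi_{\Mh}(s)-\Vh_1(s)=-\widehat\E\sum_h\gap_h.
\]
Subtracting, and then using Lemma~\ref{lem:hel}(a), we obtain
\begin{equation}\label{eq:remainder}
|V^\pi_\star(s)-\Lambda_\pi(s;\M_\star)|=\Big|\sum_h(\E-\widehat\E)[f_h-\gap_h]\Big|\le\sum_h\Big(2\zeta\|f_h\|+2\zeta\|\gap_h\|+2H\zeta^2\Big).
\end{equation}
Since $|f_h|\le H\hel_{x_h}(\M_\star,\Mh)$, Lemma~\ref{lem:hel}(b) gives $\|f_h\|\le2H\zeta$.

For the gap, let $\hat\pi=\pi_{\Mh}$. We have $\widehat Q_h(x_h)\ge V^\pi_{\Mh,h}(s_h)$. Also $V^\pi_{\M,h}\ge V^{\hat\pi}_{\M,h}$, because $\pi$ is optimal for $\M$. Therefore
\[
0\le\gap_h\le\big(V^{\hat\pi}_{\Mh,h}-V^{\hat\pi}_{\M,h}\big)(s_h)+\big(V^\pi_{\M,h}-V^\pi_{\Mh,h}\big)(s_h).
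\]
Each bracket is at most $H$ times the Hellinger distance between the laws, under $\M$ and $\Mh$, of the trajectory from $s_h$ onward. The policy is $\hat\pi$ in the first bracket and $\pi$ in the second. Apply Lemma~\ref{lem:hel}(b) to the policy that switches from $\pi$ to $\hat\pi$ at stage $h$, and to $\pi$ itself. Both belong to $\Pi_{n_0}$, and both give $s_h$ the same law under $\Mh$. So each bracket has norm at most $2H\zeta$, and $\|\gap_h\|\le4H\zeta$. Each summand on the right of \eqref{eq:remainder} is then at most $14H\zeta^2$. \qed

\subsection{Proof of Proposition~\ref{prop:bandit}}

The main step is an estimation procedure. Fix an integer $n$ and weights $\omega_p(\pi)\in(0,1]$. A \emph{design} for a task is a distribution $\lambda$ on its arms with at most $2D^2$ support points. By Carath\'eodory's theorem, the matrix $\sum_\pi\lambda\omega zz^\top$ of any distribution is also attained by a design. A \emph{batch} pulls each arm $\lceil n\lambda(\pi)\omega(\pi)\rceil$ times, which takes at most $n+2D^2$ rounds.

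\begin{lemma}\label{lem:estimate}
Three successive batches per task suffice to compute estimates $\hat v_p$ such that, with probability at least $1-\delta$, the errors $\tau_p=\max_\pi\sqrt{\omega_p(\pi)}\,|\hat v_p(\pi)-v_p(\pi)|$ satisfy
\[
\sum_p\tau_p^2=\Ot\big(\Gamma/n+PD\xi^2\big).
\]
\end{lemma}

\begin{proof}
We record a batch as a vector $Y$ indexed by the support of $\lambda$. Its entry at $\pi$ is $\sqrt{n\lambda(\pi)\omega(\pi)}$ times the difference between the average reward and $o(\pi)$. Then
\begin{equation}\label{eq:batch}
Y=X\theta+b+\eta,\qquad\|b\|_2^2\le n\xi^2,
\end{equation}
where $X$ has rows $\sqrt{n\lambda\omega}\,z^\top$, the vector $b$ is deterministic, and $\eta$ has independent centered $1$-subgaussian entries.

\emph{Step 1: choosing a subspace.} By the Kiefer--Wolfowitz theorem \citep{kw}, task $p$ has a design such that the range $E_p$ of $S_p=\sum_\pi\lambda\omega zz^\top$ contains all its features, and $\omega z^\top S_p^\dagger z\le D$ for all its arms. Run this batch twice. Stacking the tasks gives $Y=\bar Y+\eta$ and $Y'=\bar Y+\eta'$, with a common mean $\bar Y$ and independent noise. Let $Q_L$ be the orthogonal projector onto $\bigoplus_pX_pL$, which has rank at most $Pk$. Choose
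\[
\widehat L\in\argmax_{L\in\mathcal L}\langle Q_LY,Y'\rangle.
\]
With $F(L)=\|(I-Q_L)\bar Y\|_2^2$, we can expand
\[
\langle Q_LY,Y'\rangle=\langle\bar Y,\bar Y+\eta+\eta'\rangle-F(L)-\langle(I-Q_L)\bar Y,\eta+\eta'\rangle+\langle Q_L\eta,\eta'\rangle.
\]
The first term does not depend on $L$. By the subgaussian tail bound, Lemma~\ref{lem:bilinear} and a union bound, with probability at least $1-\delta/2$ the last two terms together have absolute value at most
\[
\Ot\big(\sqrt{cF(L)}+\sqrt{cPk}+c\big)\le\tfrac12F(L)+\Ot\big(c+\sqrt{cPk}\big)
\]
for every $L$. Comparing $\widehat L$ with $L_\circ$ gives $F(\widehat L)\le3F(L_\circ)+\Ot(c+\sqrt{cPk})$. By \eqref{eq:batch}, $F(L_\circ)\le Pn\xi^2$, and
\begin{equation}\label{eq:subspace}
\sum_p\dist^2(X_p\theta_p,X_p\widehat L)\le2F(\widehat L)+2Pn\xi^2=\Ot\big(c+\sqrt{cPk}+Pn\xi^2\big).
\end{equation}

\emph{Step 2: a design of effective dimension $2k$.} Fix a task and work inside $E_p$, where $S_p$ is invertible. (If $E_p=\{0\}$, take $\hat v=o$.) Put
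\[
a(\pi)=\sqrt{\omega(\pi)}\,(DS_p)^{-1/2}z(\pi),\qquad\vartheta=(DS_p)^{1/2}\theta_p,\qquad L'=(DS_p)^{1/2}\widehat L.
\]
Then $\|a\|_2\le1$ and $a^\top\vartheta=\sqrt\omega\,z^\top\theta_p$. Since $X_p^\top X_p=nS_p$,
\begin{equation}\label{eq:whiten}
\dist^2(\vartheta,L')=\frac Dn\dist^2(X_p\theta_p,X_p\widehat L).
\end{equation}
Let $\Omega$ be $1/k$ times the projector onto the orthogonal complement of $L'$. Choose a design $\lambda'$ that maximizes $\det W$, where $W=\Omega+S'$ and $S'=\sum_\pi\lambda'aa^\top$. First-order optimality gives $a^\top W^{-1}a\le\tr(W^{-1}S')$ for every arm.

We claim that this trace is at most $2k$. The matrix $W_0=I/k+S'$ exceeds $W$ by a positive semidefinite matrix of rank at most $k$. So $S'^{1/2}(W^{-1}-W_0^{-1})S'^{1/2}$ has rank at most $k$. Its eigenvalues lie in $[0,1]$ because $W\succeq S'$. Hence
\begin{equation}\label{eq:trace}
\max_\pi a^\top W^{-1}a\le\tr(W^{-1}S')\le k+\tr(W_0^{-1}S')\le k+k\tr S'\le2k.
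\end{equation}

\emph{Step 3: estimating the task.} Run a third batch with design $\lambda'$. It yields $Y''=X'\vartheta+b''+\eta''$ as in \eqref{eq:batch}, where $X'$ has rows $\sqrt{n\lambda'}\,a^\top$. Set $\hat\vartheta=(nW)^{-1}X'^\top Y''$ and $\hat v=o+a^\top\hat\vartheta/\sqrt\omega$. With $G=(nW)^{-1/2}X'^\top$,
\[
W^{1/2}(\hat\vartheta-\vartheta)=-W^{-1/2}\Omega\vartheta+n^{-1/2}G(b''+\eta'').
\]
Since $W\succeq\Omega$, the first term has norm at most $\dist(\vartheta,L')/\sqrt k$. Moreover $\|G\|_{\mathrm{op}}\le1$ and $\|G\|_F^2\le2k$. A subgaussian bound on each coordinate gives $\|G\eta''\|_2=\Ot(\sqrt k)$ for all tasks with probability at least $1-\delta/2$. By \eqref{eq:trace} and Cauchy--Schwarz,
\[
\tau_p\le\xi+\sqrt{2k}\Big(\frac{\dist(\vartheta,L')}{\sqrt k}+\xi+\Ot\big(\sqrt{k/n}\big)\Big).
\]
Square this, sum over $p$, and use \eqref{eq:subspace}, \eqref{eq:whiten} and $k\le D$.
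\end{proof}

The lemma controls only the sum of the squared errors, so we cannot safely eliminate arms in any one task. We reduce their weights instead. Start from $\hat v_{p,0}=0$. In epoch $j=1,2,\dots$ put
\[
n_j=2^j,\qquad\epsilon_j^2=\frac\Gamma{Pn_j}+D\xi^2,\qquad\hat g_{p,j}=\max_\pi\hat v_{p,j-1}(\pi)-\hat v_{p,j-1},\qquad\omega_p=\frac{\epsilon_j}{\epsilon_j+\hat g_{p,j}}.
\]
Apply Lemma~\ref{lem:estimate} with $n=n_j$ and confidence $\delta/N$ to obtain $\hat v_{p,j}$. Fill each batch to exactly $n_j+2D^2$ rounds with an arm that has $\hat g_{p,j}=0$, and ignore these extra rewards. Only $O(\log(2N))$ epochs begin, and each has $n_j\le2N$. With probability at least $1-\delta$, the errors satisfy $\frac1P\sum_p\tau_{p,j}^2=\Ot(\epsilon_j^2)$ in every completed epoch.

Let $g_p=\max_\pi v_p(\pi)-v_p$ be the true gap. Define $b_{p,0}=1$ and $b_{p,j}=b_{p,j-1}/4+\epsilon_j/8+2\tau_{p,j}^2/\epsilon_j$. We claim that, for every arm,
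\begin{equation}\label{eq:invariant}
|\hat v_{p,j}-v_p|\le g_p/4+b_{p,j}.
\end{equation}
This holds for $j=0$. If it holds for $j-1$, then $|\max\hat v_{p,j-1}-\max v_p|\le b_{p,j-1}$, and so
\begin{equation}\label{eq:gaps}
\tfrac34g_p-2b_{p,j-1}\le\hat g_{p,j}\le\tfrac54g_p+2b_{p,j-1}.
\end{equation}
The AM--GM inequality then gives
\[
|\hat v_{p,j}-v_p|\le\tau_{p,j}\sqrt{\frac{\epsilon_j+\hat g_{p,j}}{\epsilon_j}}\le\frac{\epsilon_j+\hat g_{p,j}}8+\frac{2\tau_{p,j}^2}{\epsilon_j}\le\frac{g_p}4+b_{p,j},
\]
which proves \eqref{eq:invariant}. The averages $\bar b_j=\frac1P\sum_pb_{p,j}$ satisfy $\bar b_j\le\bar b_{j-1}/4+\Ot(\epsilon_j)$. Since $\bar b_0=1\le\epsilon_0$ and $\epsilon_{j-1}\le\sqrt2\epsilon_j$, summing a geometric series gives $\bar b_j=\Ot(\epsilon_j)$.

Consider one batch of task $p$ in epoch $j$. Set aside $2D^2$ pulls, including one pull of each support arm, and charge each of them regret one. The estimated gaps of the other $n_j$ pulls sum to at most $n_j\sum_\pi\lambda\omega_p\hat g_{p,j}\le n_j\epsilon_j$. By \eqref{eq:gaps}, their regret is at most $\frac43n_j\epsilon_j+\frac83n_jb_{p,j-1}$. The regret of epoch $j$ over all tasks is thus $\Ot(Pn_j\epsilon_j+PD^2)$. Summing over $j$ proves the proposition. \qed

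\subsection{Proof of Theorem~\ref{thm:stochastic}}

Regret does not decrease with the number of episodes. We may therefore bound it as if the first two steps were completed and the third ran for $N$ episodes. We invoke each probabilistic bound with confidence $\delta/(CP)$ for an absolute constant $C$, and take a union bound.

Fix a task and condition on a first step for which Lemma~\ref{lem:pilot} holds. This fixes the arms, and by \eqref{eq:norm} there are at most $(3/\kappa)^{dd'}$ of them. For each arm, the function $V_\star^\pi-\Vh_1$ is bounded in absolute value by $H$, and also by $2H\zeta$ in view of \eqref{eq:close}. Bernstein's inequality for the fresh sample $\hat\mu$ gives $\E_{\hat\mu}\zeta^2=\Ot((dd')^2/n_0)$ and, for all arms,
\begin{equation}\label{eq:empirical}
\big|(\E_\mu-\E_{\hat\mu})[V^\pi_\star-\Vh_1]\big|=\Ot\Big(H\sqrt{\frac{dd'\,\E_\mu\zeta^2}{n_0}}+\frac{Hdd'}{n_0}\Big)=\Ot\Big(\frac{H(dd')^2}{n_0}\Big).
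\end{equation}
By \eqref{eq:close}, the second step costs at most $2Hn_0\E_{\hat\mu}\zeta$. So the first two steps cost $\Ot(HPdd'\sqrt{n_0})$ over all tasks.

We next check that the third step is a shared bandit problem. Given the first two steps, the reported rewards are fresh, independent and in $[0,1]$. Their means are
\[
v_p(\pi)=\frac12+\frac1{2H}\E_{\mu_p}[V^\pi_\star-\Vh_1].
\]
Let $\B_\circ\in\mathcal B$ be a grid point nearest to $\B_\star$, and put $\theta_p=\B_\circ\A_\star^{(p)}\mathbf O_p\in\B_\circ\R^{r\times m}$. We have $\|\B_\circ\A_\star^{(p)}-\M_\star^{(p)}\|_{\max}\le\kappa$. By \eqref{eq:norm}, replacing $\M_\star^{(p)}$ with $\B_\circ\A_\star^{(p)}$ changes $\Lambda_\pi$ by at most $H^2dd'\kappa=H^2/n_0$. Combining this with \eqref{eq:features}, \eqref{eq:empirical} and Lemma~\ref{lem:linear} gives a deterministic bound $\xi$ such that
\begin{equation}\label{eq:xi}
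|v_p(\pi)-o_p(\pi)-\langle z_p(\pi),\theta_p\rangle|\le\xi=\Ot\big(H(dd')^2/n_0\big).
\end{equation}
Proposition~\ref{prop:bandit} therefore applies with $D=dm$, $k=rm$ and $c=\Ot(dr)$. For these values,
\[
\sqrt{P\Gamma}=\Ot\big(mrP+d\sqrt{mrP}+\sqrt r\,(mdP)^{3/4}\big).
\]

It remains to convert bandit regret into shared regret. Some point of the net is within $\kappa$ of $\M_\star$. By \eqref{eq:norm} and telescoping, the values of any policy in these two models differ by at most $H^2/n_0$. Hence the best arm is $2H^2/n_0$-optimal on average over $\mu_p$. Arms are chosen without looking at the current initial state. By the Azuma--Hoeffding inequality, replacing averages over $\mu_p$ with the realized initial states costs $\Ot(H\sqrt{NP})$. Altogether,
\[
R_P(NH)=\Ot\Big(H\sqrt{NP\Gamma}+HPdd'\sqrt{n_0}+\frac{H^2NP(dd')^{5/2}}{n_0}+HPD^2\Big).
\]
With $n_0=\lceil dd'(HN)^{2/3}\rceil$, the two middle terms are $O(HP(dd')^{3/2}(HN)^{1/3})$. The regret never exceeds $HPN$, so the last term may be replaced by $HP\min\{N,D^2\}\le HPD^{4/3}N^{1/3}$. This is no larger, since $D\le dd'$. \qed

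\section{Supporting Technical Lemmas}

\begin{lemma}\label{lem:mart}
Let $U_1,\dots,U_N\in[0,1]$ be adapted to a filtration $(\mathcal F_n)$. With probability at least $1-\delta$,
\[
\sum_n\E[U_n\mid\mathcal F_{n-1}]\le2\sum_nU_n+2\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{i\le n}(\frac12\E[U_i\mid\mathcal F_{i-1}]-U_i)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:hel}
Let $\Pr,\mathbb Q$ be laws on a finite set, and let $\zeta\ge\hel(\Pr,\mathbb Q)$.
\begin{enumerate}
\item[(a)] For every function $g$, $|\E_\Pr g-\E_{\mathbb Q}g|\le2\zeta(\E_{\mathbb Q}g^2)^{1/2}+\zeta^2\|g\|_\infty$.
\item[(b)] For random variables $X,Y$ and any versions of the conditional laws, $\E_{\mathbb Q}\hel^2(\Pr_{Y|X},\mathbb Q_{Y|X})\le4\zeta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ and Cauchy--Schwarz. For (b), the left side equals $\hel^2(\mathbb Q_X\Pr_{Y|X},\mathbb Q_{X,Y})$. By the triangle inequality through $\Pr_{X,Y}$, its square root is at most $\hel(\mathbb Q_X,\Pr_X)+\hel(\Pr_{X,Y},\mathbb Q_{X,Y})$. Each term is at most $\zeta$ by data processing.
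\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $\eta,\eta'$ be independent vectors with independent centered $1$-subgaussian entries. Let $Q$ be an orthogonal projector of rank at most $K$. With probability at least $1-\delta$,
\[
|\langle Q\eta,\eta'\rangle|=O\big(\sqrt{K\log(2/\delta)}+\log(2/\delta)\big).
\]
\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian vector. For $|t|\le\frac12$,
\[
\E e^{t\langle Q\eta,\eta'\rangle}\le\E e^{t^2\|Q\eta\|_2^2/2}=\E e^{t\langle Q\eta,g\rangle}\le\E e^{t^2\|Qg\|_2^2/2}\le(1-t^2)^{-K/2}\le e^{Kt^2}.
\]
A Chernoff bound completes the proof.
\end{proof}

\end{document}
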